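# Agnostic Learning by Least Squares: When $L_2$-Polynomial Regression Attains the Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a polynomial by least squares and thresholding it is one of the simplest classification rules. Its known agnostic guarantees lose a constant factor in the optimal error $opt$, whereas $L_1$ regression attains $opt+\epsilon$. Heidari and Szpankowski ask whether this loss is necessary, and trace the question to the low-degree algorithm of 1993. We answer it.

Under every product distribution, unmodified $L_2$-polynomial regression is an agnostic learner for every class approximated by low-degree polynomials, provided that its degree and threshold are chosen on validation data. The range of degrees must be enlarged by a factor $\exp(\tilde O(1/\epsilon))$. We show that a factor $\exp(\Omega(1/\epsilon))$ is necessary, and that no single degree independent of the dimension works. Without a distributional assumption the answer is negative. There is a distribution on the $d$-dimensional cube on which every degree up to $\Omega(d)$ has constant excess error, although the Bayes classifier is a single variable. Finally, under product distributions, a simple shrinkage of the Fourier coefficients removes the exponential factor.

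## 1 Introduction

Minimizing the 0-1 loss is usually intractable, so learning algorithms minimize a surrogate. If every concept in a class is close to a polynomial of degree $k$, then regression with the absolute loss learns the class with error $opt+\epsilon$ (Kalai et al., 2008). This is still the standard route to agnostic learning (Pesenti et al., 2026).

The square loss is easier to work with. Its minimizer is linear in the labels, and on the uniform cube it is obtained by estimating Fourier coefficients (Linial et al., 1993). Its general guarantee, however, has remained at $2\,opt+\epsilon$. Heidari and Szpankowski (2023) pose the problem of whether it attains $opt+\epsilon$. They treat $k$-juntas by running a separate regression on each set of $k$ variables. Each such regression computes a conditional expectation exactly, so the argument does not extend to halfspaces, or to a single regression on all the variables.

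This paper settles the general question. The answer depends on the marginal distribution and on how the degree is chosen.

### 1.1 Summary of the Contributions

**Least squares is agnostic under product distributions.** A particular degree can be bad, but a long range of degrees cannot all be bad for the same labels.

**Theorem 1 (abbreviated).** *Under a product or Gaussian marginal, let every concept be $\alpha$-close in $L_1$ to a polynomial of degree $k$. Then $L_2$ regression of some degree at most $k^2\exp(\tilde O(1/\epsilon))$, followed by a threshold, has error at most $opt+\alpha+\epsilon$.*

The hypothesis on the class is the one used for $L_1$ regression. Nothing is assumed about the labels.

**The exponential factor is necessary.**

**Theorem 2 (abbreviated).** *On the uniform cube there are labels, with Bayes classifier $x_1$, for which every degree up to $\exp(\Omega(1/\epsilon))$ has error at least $opt+\epsilon$.*

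For halfspaces on the uniform cube, the worst-case excess error of the best degree below $\bar r$ therefore lies between $\Omega(1/\log \bar r)$ and $O((\log\log\bar r)^3/\log\bar r)$. For $L_1$ regression it decays polynomially in $\bar r$.

**Least squares is not a distribution-free learner.**

**Theorem 3 (abbreviated).** *There is a distribution on $\{-1,1\}^d\times\{-1,1\}$, with Bayes classifier $x_1$, for which every degree up to $\Omega(d)$ has error at least $opt+1/80$.*

**A Fourier algorithm with polynomial degree.**

**Theorem 4 (abbreviated).** *In the setting of Theorem 1, divide each Fourier coefficient of degree $j$ by $1+\lambda j$, for a suitable $\lambda$. Then one fixed degree $\mathrm{poly}(k/\epsilon)$ gives error $opt+\alpha+\epsilon$.*

**Table 1.** Error guarantees, with the approximation error of the class omitted.

| Algorithm | Marginal | Degree | Error |
|---|---|---|---|
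| $L_1$ regression (Kalai et al., 2008) | any | $k$ | $opt+\epsilon$ |
| $L_2$ regression (Heidari and Szpankowski, 2023) | any | $k$ | $2\,opt+\epsilon$ |
| $L_2$ regression, **Thm. 1** | product | best up to $k^2e^{\tilde O(1/\epsilon)}$ | $opt+\epsilon$ |
| $L_2$ regression, **Thm. 2** | uniform | best up to $e^{c/\epsilon}$ | $\ge opt+\epsilon$ |
| $L_2$ regression, **Thm. 3** | worst case | best up to $cd$ | $\ge opt+1/80$ |
| Shrunken Fourier, **Thm. 4** | product | $O(k^2/\epsilon^3)$ | $opt+\epsilon$ |

### 1.2 Related Works

**Learning with $L_2$ regression.** Kearns et al. (1994) showed that the low-degree algorithm is a weak agnostic learner. Later bounds are $8\,opt$ (Kalai et al., 2008), $2\,opt$ with randomized rounding (Jackson, 2006), and $2\,opt$ with a tuned threshold (Heidari and Szpankowski, 2021, 2023). Standard consistency results for surrogate losses (Bartlett et al., 2006) are useful when $\mathbb E[Y\mid X]$ is itself approximable, which we do not assume. Ben-David et al. (2012) give lower bounds for surrogate minimization over linear predictors.

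**Juntas.** The junta theorem of Heidari and Szpankowski (2023) requires the subset to be selected by its 0-1 loss, as in their proof. Selecting by square loss, as in their Algorithm 1, can fail. For example, let $Y$ be uniform and let $X_1=Y$ with probability $0.65$. Let $X_2=1$ with probability $0.2$ when $Y=1$, and never otherwise. Then $X_2$ has the smaller square loss ($8/9$ against $0.91$) and the larger error ($0.4$ against $0.35$).

**Other agnostic learners.** Agnostic boosting reaches $opt+\epsilon$ by many regressions on adaptively modified labels (Kalai and Kanade, 2009; Feldman, 2010). Our question concerns one fit to the original labels. Feldman et al. (2020) and Pesenti et al. (2026) use the noise operator to construct $L_1$ approximations of the concept. We apply it to the labels.

**Techniques.** The pigeonhole argument of Section 2.1 is the energy increment of regularity lemmas. Błasiok et al. (2024) use it to show that square-loss minimization gives calibrated neural networks for most network sizes. Gopalan et al. (2023) relate calibration to loss minimization. Lemma 2(a) is a form of Kato's inequality, and Section 3.5 uses maximally flat filters of the kind in Daubechies (1988).

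## 2 Formulations and Main Results

**Model.** Samples $(X,Y)$ with $Y\in\{-1,1\}$ are drawn from a distribution $D$ with marginal $\mu$. Let $\eta(x)=\mathbb E[Y\mid X=x]$. The error of a classifier $g$ is
$$L_D(g)=\Pr\{Y\ne g(X)\}=\tfrac12-\tfrac12\langle\eta,g\rangle,$$
and $opt=\inf_{f\in\mathcal C}L_D(f)$ for the concept class $\mathcal C$.

**Notation.** Inner products and norms are with respect to $\mu$, and $\|\cdot\|$ is the 2-norm. Let $\mathcal P_r$ be the polynomials of degree at most $r$ and $\Pi_r$ the orthogonal projection onto them. The least-squares polynomial is $p_r=\Pi_r\eta$. We set $\operatorname{sign}[0]=1$. The letters $C$ and $c$ denote large and small positive absolute constants.

A *product marginal* is one of the following.

- A product distribution on finite alphabets. Here $\mathcal P_r$ is spanned by the functions of at most $r$ coordinates, which is the usual notion for Boolean features. We let $1/\kappa$ be the smallest probability of a symbol.
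- The standard Gaussian on $\mathbb R^d$, with $\kappa=9$.

For these marginals, $L_2(\mu)$ is the orthogonal sum of its components of degree $j=0,1,\dots$. The noise operator $T_t$ multiplies component $j$ by $e^{-tj}$. Equivalently, $T_tg(x)=\mathbb E[g(X_t)\mid X_0=x]$. Here $X_t$ resamples each coordinate with probability $1-e^{-t}$, or follows the Ornstein–Uhlenbeck process in the Gaussian case.

The resolvent
$$R_\lambda=\int_0^\infty e^{-s}T_{\lambda s}\,ds$$
multiplies component $j$ by $1/(1+\lambda j)$. It is a self-adjoint averaging operator, so it contracts every $L_p$ norm. The *sensitivity* of a class is
$$s_\lambda(\mathcal C)=\sup_{f\in\mathcal C}\tfrac12\|f-R_\lambda f\|_1 .$$

Halfspaces have $s_\lambda=O(\sqrt\lambda)$ (Peres, 2004; Blais et al., 2010). On finite alphabets, $k$-juntas have $s_\lambda\le k\lambda$ by a union bound. The following general bound is proved in Appendix A.

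**Lemma 1.** *If every $f\in\mathcal C$ is within $L_1$ distance $\alpha\le1$ of $\mathcal P_k$, then $s_\lambda(\mathcal C)\le\alpha+2\lambda k^2$.*

### 2.1 Warm-Up

The residual $\eta-p_r$ is orthogonal to $p_r$, but it can correlate negatively with $\operatorname{sign}[p_r]$. To do so, $\eta$ must have weight at degrees somewhat above $r$. Its total weight is at most one, so this cannot happen at every scale.

**Proposition 1.** *Let $\mu$ be arbitrary. Suppose that for every $r$ and $q\in\mathcal P_r$, the function $\operatorname{sign}[q]$ is within $L_2$ distance $\epsilon$ of $\mathcal P_{F(r)}$, where $F(r)\ge r$. Suppose that every $f\in\mathcal C$ is within $L_2$ distance $\alpha$ of $\mathcal P_k$. Put $r_0=k$ and $r_{i+1}=F(r_i)$. Then for some $i<\lceil\epsilon^{-2}\rceil$ and all $q\in\mathcal P_{r_i}$,*
$$L_D(\operatorname{sign}[q])\le opt+\alpha/2+\epsilon+\|q-p_{r_i}\|_1 .$$

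*Proof.* The differences $p_{r_{i+1}}-p_{r_i}$ are orthogonal, and their squared norms sum to at most one. Choose $i$ such that $p=p_{r_i}$ and $p'=p_{r_{i+1}}$ satisfy $\|p'-p\|\le\epsilon$. For $g=\operatorname{sign}[q]$,
$$\langle\eta,g\rangle=\langle p,g\rangle+\langle p'-p,g\rangle+\langle\eta-p',g\rangle\ge\|p\|_1-2\|q-p\|_1-2\epsilon .$$
For $f\in\mathcal C$ we have $\|p\|_1\ge\langle p,f\rangle=\langle\eta,\Pi_{r_i}f\rangle\ge\langle\eta,f\rangle-\alpha$. ∎

On the uniform cube, the sign of a degree-$r$ polynomial has noise sensitivity at most $2^{O(r)}t^{1/(4r+6)}$ at noise rate $t$ (Harsha et al., 2009). Its Fourier weight above degree $1/t$ is at most a constant times this quantity, so $F$ can be taken independent of $d$. Hence the original low-degree algorithm, with the plain sign and a validated degree, is an agnostic learner. The degree obtained this way is a tower of exponentials. Tuning the threshold lets us find the right order of growth.

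### 2.2 Learning with $L_2$-Polynomial Regression

> **Algorithm 1: $L_2$ regression with validation.** Input: samples and a degree limit $\bar r$.
> 1. For each $r\le\bar r$, find $\hat p_r\in\mathcal P_r$ minimizing the square loss on the first half of the samples.
> 2. Return the classifier $\operatorname{sign}[\hat p_r-\theta]$, over $r\le\bar r$ and $\theta\in[-1,1]$, with the fewest errors on the second half.

**Theorem 1.** *Let $\mu$ be a product marginal, let $\epsilon\in(0,1/2)$, and let $1/\lambda$ be a positive integer. Put*
$$\bar r=\lambda^{-1}\exp\big(C\epsilon^{-1}\log^3(1/\epsilon)\big).$$
*There are $r\le\bar r$ and $\theta\in[-1,1]$ such that, for every class $\mathcal C$,*
$$L_D(\operatorname{sign}[p_r-\theta])\le opt+s_\lambda(\mathcal C)+\epsilon/2 .$$
*With $\mathrm{poly}((\kappa d)^{\bar r},1/\delta)$ samples and time, Algorithm 1 has error at most $opt+s_\lambda(\mathcal C)+\epsilon$ with probability $1-\delta$.*

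The abbreviated statement follows from Lemma 1 with $\lambda$ of order $\epsilon/k^2$. For halfspaces, take $\lambda$ of order $\epsilon^2$.

### 2.3 Limits of $L_2$-Polynomial Regression

In the next two theorems $x_1$ is a Bayes classifier. Thus $opt=L_D(x_1)$ for every class containing $x_1$, including juntas and halfspaces. On these instances $L_1$ regression succeeds with degree one.

**Theorem 2.** *Let $\mu$ be uniform on $\{-1,1\}^d$.*

*(a) For every $r$ and all large $d$, there are labels such that $L_D(\operatorname{sign}[p_r-\theta])\ge opt+c$ for all $\theta$.*

*(b) For every small $\epsilon>0$ and all large $d$, there are labels such that $L_D(\operatorname{sign}[p_r-\theta])\ge opt+\epsilon$ for all $r\le e^{c/\epsilon}$ and all $\theta$.*

**Theorem 3.** *For all large $d$, there is a distribution $D$ on $\{-1,1\}^d\times\{-1,1\}$ such that $L_D(\operatorname{sign}[p_r-\theta])\ge opt+1/80$ for all $r\le cd$ and all $\theta$.*

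These failures are not sampling effects. They hold for the empirical fits with probability tending to one as the sample size grows.

### 2.4 Fourier-Based Learning Algorithm

Let $\mu$ be a known product marginal, with orthonormal product basis $\{\phi\}$. The next algorithm estimates the least-squares fit with a penalty $\lambda j$ on the squared coefficients of degree $j$. On the uniform cube this penalty is $\lambda$ times the total influence.

> **Algorithm 2: Shrunken Fourier.** Input: samples, $\lambda$ and $r$.
> 1. For each $\phi$ of degree at most $r$, compute $\hat a_\phi=\frac1n\sum_i y(i)\phi(x(i))$.
> 2. Let $\hat q=\sum_\phi\hat a_\phi\,\phi/(1+\lambda\deg\phi)$.
> 3. Return $\operatorname{sign}[\hat q-\theta]$, with $\theta$ chosen on $O(\epsilon^{-2}\log(1/\delta))$ fresh samples.

**Theorem 4.** *With $r=\lceil4/(\lambda\epsilon^2)\rceil$ and $n\ge32\dim\mathcal P_r/(\delta\epsilon^4)$, Algorithm 2 has error at most $opt+s_\lambda(\mathcal C)+\epsilon$ with probability $1-\delta$.*

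## 3 Main Technical Results

### 3.1 Smoothing the Labels

We compare $p_r$, which may be unbounded, with the smoothed labels $m_\lambda=R_\lambda\eta$, which lie in $[-1,1]$. Write $g^{=j}$ for the component of $g$ of degree $j$, and define
$$\mathcal E(g)=\sum_j j\|g^{=j}\|^2=\lim_{t\to0}\frac1{2t}\mathbb E\big[(g(X_t)-g(X_0))^2\big].$$

The next three lemmas are proved in Appendices B–D.

**Lemma 2.** *Under a product marginal the following hold.*

*(a) $\langle\eta-m_\lambda,\psi(m_\lambda)\rangle\ge0$ for every nondecreasing $\psi:\mathbb R\to\mathbb R$.*

*(b) $|\langle\eta-m_\lambda,\psi(g)\rangle|\le\Lambda\sqrt{\lambda\mathcal E(g)}$ for every $\Lambda$-Lipschitz $\psi$.*

*(c) $\mathcal E(m_\lambda)\le1/\lambda$, $\ \mathcal E(p_r)\le r$, $\ \|\Pi_r(\eta-m_\lambda)\|\le\lambda r$, and $\|m_\lambda-\Pi_rm_\lambda\|\le1/(\lambda r)$.*

*(d) $\|m_\lambda\|_1$ is nonincreasing in $\lambda$, and $\frac12-\frac12\|m_\lambda\|_1\le opt+s_\lambda(\mathcal C)$.*

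The smoothed labels are stable from every starting point, and not only on average.

**Lemma 3.** *For $\tau\le\lambda$ and every $x$, $\ \mathbb E[(m_\lambda(X_\tau)-m_\lambda(x))^2\mid X_0=x]\le8\tau/\lambda$.*

A projection contracts the 2-norm, but it need not contract a weighted norm. If the weight is stable, then at some degree it almost does.

**Lemma 4.** *Let $\omega$ be bounded, with $\mathbb E[(\omega(X_{1/N})-\omega(x))^2\mid X_0=x]\le\gamma^2$ for all $x$. Let $J$ divide $N$. For every $g$ there is $r\in[N,2N]$ with*
$$\|\omega\,\Pi_rg\|\le\|\omega g\|+\big(\|\omega\|_\infty J^{-1/2}+15J\gamma\big)\|g\| .$$

Finally, let $\psi_b(z)=\max(-1,\min(1,z/b))$. This is the average of $\operatorname{sign}[z-\theta]$ over $\theta\in[-b,b]$. Hence, for every $q$, some $\theta\in[-b,b]$ satisfies
$$L_D(\operatorname{sign}[q-\theta])\le\tfrac12-\tfrac12\langle\eta,\psi_b(q)\rangle.\tag{1}$$

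### 3.2 Proof of Theorem 1

By (1) and Lemma 2(d), the first claim follows once we find $r\le\bar r$ and $b\in[\epsilon/100,1]$ with
$$\langle\eta,\psi_b(p_r)\rangle\ge\|m_\lambda\|_1-\epsilon.\tag{2}$$

Set $J=\lceil C\epsilon^{-2}\rceil$, $Q=J^4$ and $M=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$. Define
$$\lambda_i=\lambda Q^{-2i},\qquad m_i=m_{\lambda_i},\qquad\Delta_i=m_{i+1}-m_i,\qquad G_i=\|m_i\|_1-\|m_0\|_1 .$$
The gains $G_i$ are nondecreasing and lie in $[0,1]$.

**Step 1: scales on which the gain does not double.** Consider $K=\lceil\log_2(1+1/\epsilon)\rceil$ consecutive stretches of $M$ indices. The quantity $G_i+\epsilon$ cannot more than double on all of them. So some $s\le(K-1)M$ has $G_{s+M}-G_s\le G_s+\epsilon$. Put
$$b=(G_s+\epsilon)/100 .$$

**Step 2: a scale with a small relative increment.** Define
$$U(z)=|z|/b-\ln(|z|+b).$$
This function is continuously differentiable, with $U''(z)=(|z|+b)^{-2}$. For $z,z+\Delta\in[-1,1]$ and $A=|z|+b\le2$,
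$$U(z+\Delta)-U(z)-U'(z)\Delta\ \ge\ \frac{\Delta^2}2\int_0^{1/2}\frac{du}{(A+u|\Delta|)^2}\ =\ \frac{\Delta^2}{4A(A+|\Delta|/2)}\ \ge\ \frac{\Delta^2}{12A}.$$

Since $U'$ is nondecreasing and $b^{-2}$-Lipschitz, Lemma 2(a)–(c) gives
$$\langle U'(m_i),\Delta_i\rangle=\langle U'(m_i),\eta-m_i\rangle-\langle U'(m_i),\eta-m_{i+1}\rangle\ge-\frac1{Qb^2}.$$
Step 1 gives $\mathbb E\,U(m_{s+M})-\mathbb E\,U(m_s)\le100+\ln(1+1/b)$. Summing over the stretch,
$$\sum_{i=s}^{s+M-1}\mathbb E\frac{\Delta_i^2}{|m_i|+b}\le12\Big(100+\ln(1+1/b)+\frac M{Qb^2}\Big).$$
For large $C$, one term is at most $\epsilon/100$. Fix its index $i$ and write $m=m_i$, $m'=m_{i+1}$, $\Delta=\Delta_i$ and $\omega=(|m|+b)^{-1/2}$. Then
$$\|\omega\Delta\|^2\le\epsilon/100.\tag{3}$$

**Step 3: choosing the degree.** Let $N=Q/\lambda_i$. The weight $\omega$ is at most $b^{-1/2}$ and is a $\frac12b^{-3/2}$-Lipschitz function of $m$. By Lemma 3, it satisfies the hypothesis of Lemma 4 with $\gamma=b^{-3/2}\sqrt{2/Q}$. Let $r\in[N,2N]$ be the degree given by Lemma 4 for $g=\Delta$.

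Put $e=p_r-m$. Then
$$e=\Pi_r\Delta+\Pi_r(\eta-m')-(m-\Pi_rm).$$
By Lemma 2(c), the last two terms have total norm at most $3/Q$. Therefore
$$\|\omega e\|\le\|\omega\Delta\|+O\big(b^{-1/2}J^{-1/2}+b^{-3/2}J^{-1}\big).$$
The last term is $O(\sqrt{\epsilon/C})$, so for large $C$,
$$\|\omega e\|^2\le2\epsilon/100.\tag{4}$$
Also $r\le2Q^{2KM}/\lambda$, which is at most $\bar r$ when the constant in $\bar r$ is large enough.

**Step 4: rounding.** With $A=|m|+b$, we claim that pointwise
$$|m'|-m'\psi_b(p_r)\le9b+28(\Delta^2+e^2)/A.\tag{5}$$
The left side is always at most $2(A+|\Delta|)\le3A+\Delta^2/A$. There are three cases.

- If $|m|<2b$, then $3A\le9b$.
- If $|m|\ge2b$ and $\max(|\Delta|,|e|)>|m|/2$, then this maximum exceeds $A/3$. Hence $3A\le27(\Delta^2+e^2)/A$.
- Otherwise $m'$ and $p_r$ both have the sign of $m$, and $|p_r|\ge b$. The left side is then zero.

This proves (5). By Lemma 2(b) and (c), replacing $\eta$ by $m'$ changes $\langle\eta,\psi_b(p_r)\rangle$ by at most $\sqrt{2/Q}/b\le\epsilon/100$. Combining this with (3)–(5),
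$$\langle\eta,\psi_b(p_r)\rangle\ \ge\ \|m'\|_1-9b-0.85\epsilon\ \ge\ \|m_0\|_1+G_s-0.09(G_s+\epsilon)-0.85\epsilon .$$
The gain $G_s$ pays for the width of the threshold, and (2) follows.

**Step 5: finite samples.** Let $n$ be the size of each half of the sample, and let $P=\dim\mathcal P_r\le(\kappa d)^r$. The basis functions of $\mathcal P_r$ have fourth moments at most $\kappa^r$. On finite alphabets this holds because $\phi^2\le\kappa^r$, and in the Gaussian case it is hypercontractivity.

Let $\hat\Sigma$ be their empirical Gram matrix. Let $a$ and $\hat a$ be their true and empirical correlations with $Y$. Then
$$\mathbb E\|\hat\Sigma-I\|_F^2\le P^2\kappa^r/n,\qquad\mathbb E|\hat a-a|^2\le P/n .$$
For the stated sample size, Markov's inequality makes both deviations at most $\epsilon^2/800$ with probability $1-\delta/2$. Since $|a|\le1$, this gives $\|\hat p_r-p_r\|=|\hat\Sigma^{-1}\hat a-a|\le\epsilon^2/200$.

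As $\psi_b$ is $(100/\epsilon)$-Lipschitz, using $\hat p_r$ in (1) costs at most $\epsilon/4$. Validation ranges over at most $\bar r+1$ families of VC dimension one. It costs at most another $\epsilon/4$ with probability $1-\delta/2$. ∎

### 3.3 Proof of Theorem 4

By Lemma 2(a),
$$\langle\eta,\psi_\epsilon(m_\lambda)\rangle\ge\langle m_\lambda,\psi_\epsilon(m_\lambda)\rangle\ge\|m_\lambda\|_1-\epsilon/4 .$$
We have $\mathbb E\|\hat q-\Pi_rm_\lambda\|^2\le\dim\mathcal P_r/n$. With Lemma 2(c) and Markov's inequality, this gives $\|\hat q-m_\lambda\|\le\epsilon^2/2$ with probability $1-\delta/2$. On that event,
$$\langle\eta,\psi_\epsilon(\hat q)\rangle\ge\|m_\lambda\|_1-3\epsilon/4 .$$
Apply (1) and Lemma 2(d). Choosing the threshold costs at most $\epsilon/2$ with probability $1-\delta/2$. ∎

### 3.4 Proof of Theorem 2

Both lower bounds use the following observation.

**Lemma 5.** *Let $x_1$ be uniform and independent of a random vector $z$. Suppose that $\eta=x_1G(z)$ with $G\ge0$, and that $p=x_1h(z)$. Then for every $\theta$,*
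$$L_D(\operatorname{sign}[p-\theta])\ge L_D(x_1)+\tfrac12\,\mathbb E\big[G\,\mathbf 1\{h\le0\}\big].$$

*Proof.* The excess error of a classifier $g$ is $\mathbb E[G\,\mathbf 1\{g\ne x_1\}]$. If $h(z)\le0$, then $p$ is no larger at $x_1=1$ than at $x_1=-1$. No threshold then agrees with $x_1$ in both cases. ∎

In both constructions $p_0=0$, so the lemma handles $r=0$. For $r\ge1$ we use events on which $h$ is strictly negative. The domain is finite, so this also justifies the remark on empirical fits in Section 2.3.

**The construction.** We split the cube into $M\ge2$ regions, each of which defeats one range of degrees. Let $c_1=1$, and let
$$c_t=\min(t+1,\lceil\log_2M\rceil+2)\qquad(2\le t\le M).$$
Then $\sum_t2^{-c_t}\le1$. By Kraft's inequality there are disjoint subcubes $A_t$ of codimension $c_t$ in a set of address variables $a$, with $A_1=\{a_1=1\}$.

Using disjoint sets of new variables, define the following signs.

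- Each of $w_1,\dots,w_8$ is $x_1$ times one new variable.
- For $t\ge2$, each of $u_t$ and $v_t$ is $x_1$ times a parity of $b_t=3\cdot2^{t-2}+t+2$ new variables.

The signs $x_1,a,w,u,v$ are independent and uniform.

Let $g_1(w)$ equal $1$ at $w=(1,\dots,1)$, equal $2^{-10}$ at $w=(-1,\dots,-1)$, and vanish elsewhere. Let $\beta=\mathbb E g_1$. For $t\ge2$, let
$$g_t=\beta\big(1+\tfrac23(u_t+v_t)+u_tv_t\big).$$
Every $g_t$ has mean $\beta$ and values in $[0,1]$. Set $\eta=x_1G$, where
$$G=\beta+\sum_t\mathbf 1_{A_t}(a)\,(g_t-\beta)\in[0,1].$$

For $r\ge1$ we have $p_r=x_1h$ with $h=\beta+\sum_th_t$, where $h_t$ comes from the $t$-th summand. For $t\ge2$, with $\Pi_j=0$ when $j<0$,
$$h_t=\tfrac23\beta(u_t+v_t)\,\Pi_{r-b_t}\mathbf 1_{A_t}+\beta u_tv_t\,\Pi_{r-2b_t-1}\mathbf 1_{A_t}.$$

Since $c_t\le b_t+1$, at most one of these two terms is nonzero when $a\notin A_t$. Thus, given $a$, the terms $h_t$ with $t\ge2$ and $a\notin A_t$ are independent and symmetric. Call their sum the *leakage*. It is nonpositive with probability at least $1/2$, independently of the signs belonging to the region that contains $a$.

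**Degrees at least 10.** The intervals $[b_t+t+1,\,2b_t]$, for $2\le t\le M$, cover all integers from $10$ to $2b_M\ge2^M$. Let $r$ lie in the $t$-th interval. The first summand of $\eta$ has degree at most 10, so $h_1=0$ on $A_t$.

When $a\in A_t$ and $u_t=v_t=-1$, we have $\beta+h_t=-\beta/3$ and $G=2\beta/3$. By Lemma 5, the excess error is at least
$$\frac12\cdot2^{-c_t}\cdot\frac14\cdot\frac12\cdot\frac{2\beta}3\ \ge\ \frac{\beta}{192M}.$$

**Degrees 1 to 9.** Let $j(r)$ be the largest odd integer not exceeding $r$, with $j(0)=0$. For nonempty $S$, the monomial $x_1\prod_{i\in S}w_i$ has degree at most $r$ exactly when $|S|\le j(r)$. On $A_1$, therefore, $\beta+h_1$ is the average of the truncations of $g_1$ to $w$-degrees $j(r)$ and $j(r-1)$.

Evaluate these truncations at $w=(-1,\dots,-1)$. The value of $g_1$ at $(1,\dots,1)$ contributes
$$2^{-8}\sum_{i\le j}(-1)^i\binom8i=2^{-8}(-1)^j\binom7j$$
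to the truncation of degree $j$. For $j=0,1,3,5,7,9$ this is $2^{-8}$ times $1,-7,-35,-21,-1,0$. Each relevant average is thus at most $-2^{-9}$. The other nonzero value of $g_1$ contributes at most $2^{-10}$.

Hence $\beta+h_1<0$ at this point, while $G=2^{-10}$. Lemma 5 gives constant excess error.

Taking $M$ of order $1/\epsilon$ proves (b). For (a), take $M=2$, and when $r\ge10$ replace $b_2$ by $r-3$. ∎

### 3.5 Proof of Theorem 3

We start from a three-point problem on which a linear fit has the wrong sign. We then add a small amount of mass that makes all higher degrees nearly useless.

Let $\nu_0$ give masses $\frac14,\frac12,\frac14$ to $w=-1,0,1$. On these three points define
$$g(w)=h_0(w)+\tfrac3{10}(-1)^{w+1},\qquad\text{where }h_0(w)=\frac{3+4w}{10}.$$
Thus $g$ takes the values $\frac15,0,1$, while $h_0(-1)=-\frac1{10}$.

**A signed measure with vanishing moments.** Let $N=\lfloor(d-3)/2\rfloor$. Fix a smooth function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a small constant $\rho>0$, let
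$$B_N(s)=\sum_{j=0}^N\zeta\Big(\frac j{\rho N}\Big)\binom Nj s^j(1-s)^{N-j}.$$

Substitute $s=\sin^2(\xi/2)$. Let $\tau(w)$ and $\sigma(w)$, for $|w|\le N+1$, be the Fourier coefficients in $\xi$ of $sB_N(s)$ and $-s(1-B_N(s))$, respectively. Then
$$\sigma(w)=(-1)^{w+1}\nu_0(w)+\tau(w).$$
The polynomial $1-B_N(s)$ is divisible by $s^{\lfloor\rho N\rfloor+1}$. Differentiating at $\xi=0$ gives
$$\sum_w\sigma(w)w^j=0\qquad(0\le j\le2\rho N).\tag{6}$$

Let $\delta_0=\sum_w(1+|w|)|\tau(w)|$. By Cauchy–Schwarz and Parseval, $\delta_0$ is at most a constant times the sum of the $L_2(d\xi)$ norms of $sB_N(s)$ and its second derivative.

Bernstein polynomials of a smooth function converge uniformly together with their first two derivatives. As $N\to\infty$, these norms therefore tend to those of $s\,\zeta(s/\rho)$. That function is supported on $|\xi|=O(\sqrt\rho)$, and both it and its second derivative in $\xi$ are $O(1)$. The limit is thus $O(\rho^{1/4})$. Fix $\rho$ so that $\delta_0\le10^{-4}$ for all large $N$.

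**The distribution.** Let $\nu_1(w)=|\tau(w)|/(1+|w|)$ and $\nu=\nu_0+\nu_1$. The total mass of $\nu$ lies in $[1,1+\delta_0]$.

Draw $W$ proportionally to $\nu$. Draw $z\in\{-1,1\}^{d-1}$ uniformly subject to its first $2N+2$ coordinates summing to $2W$. Let $x_1$ be an independent uniform sign. The features are $x=(x_1,x_1z)$, and
$$\eta=x_1G(W),\qquad G=g\nu_0/\nu\in[0,1].$$

The monomials of even degree in $x$ are functions of $z$ alone. Those of odd degree at most $r$ are $x_1$ times the monomials in $z$ of degree at most $j(r)$. The two families are orthogonal. Hence, for $r\ge1$, we have $p_r=x_1h$, where $h$ is the projection of $G$ onto polynomials in $z$ of degree at most $j(r)\ge1$.

**The projection.** On the support of $\nu$,
$$G=h_0+\frac3{10}\frac\sigma\nu-e,\qquad\text{where }e=\frac{\nu_1h_0+\frac3{10}\tau}\nu .$$
We have $|e|\le|\tau|/\nu$, so $\|e\|^2\le\sum_{\tau(w)\ne0}\tau(w)^2/\nu_1(w)=\delta_0$.

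Conditioning a degree-$j$ polynomial in $z$ on $W$ gives a polynomial in $W$ of degree at most $j$, by symmetrization. By (6), the projection therefore annihilates $\sigma/\nu$ whenever $r\le2\rho N$. It fixes $h_0$, which is linear in $z$. Consequently $\|h-h_0\|^2\le\delta_0$.

Markov's inequality gives $\Pr\{W=-1,\ h\ge0\}\le100\delta_0$. Thus
$$\mathbb E\big[G\,\mathbf 1\{h<0\}\big]\ge\frac1{20(1+\delta_0)}-100\delta_0\ge\frac1{40}.$$
Lemma 5 completes the proof. ∎

## Conclusion

Least-squares polynomial regression attains $opt+\epsilon$ under product distributions once its degree is validated. It pays a factor $\exp(\tilde\Theta(1/\epsilon))$ in the degree, which shrinking the coefficients reduces to a polynomial. Under general distributions it fails even for one-variable concepts and degrees linear in the dimension.

These results determine what this algorithm can do. They do not enlarge the family of classes known to be efficiently learnable. A factor $\log^3(1/\epsilon)$ remains between the exponents in Theorems 1 and 2, and we leave open the rate for other marginals, such as log-concave ones.

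## Appendix A: Proof of Lemma 1

Let $\mathcal L$ multiply component $j$ by $j$, so that $I-R_\lambda=\lambda R_\lambda\mathcal L$. We use a Bernstein–Markov argument, as in Eskenazis and Ivanisvili (2020).

For $q\in\mathcal P_k$, the map $\rho\mapsto\langle T_{-\ln\rho}\,q,\operatorname{sign}[\mathcal Lq]\rangle$ is a polynomial of degree at most $k$, bounded by $\|q\|_1$ on $[0,1]$. Its derivative at $1$ is $\|\mathcal Lq\|_1$. Markov's polynomial inequality gives $\|\mathcal Lq\|_1\le2k^2\|q\|_1$.

If $\|f-q\|_1\le\alpha$, then $\|q\|_1\le2$, and
$$\|f-R_\lambda f\|_1\le2\alpha+\lambda\|\mathcal Lq\|_1\le2\alpha+4\lambda k^2.\qquad∎$$

## Appendix B: Proof of Lemma 2

Write $m=m_\lambda$.

(a) We have $\eta-m=\lambda\mathcal Lm$. By reversibility,
$$\langle(I-T_t)m,\psi(m)\rangle=\tfrac12\mathbb E\big[(m(X_t)-m(X_0))\,(\psi(m(X_t))-\psi(m(X_0)))\big]\ge0 .$$
Divide by $t$ and let $t\to0$.

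(b) The inner product equals $\langle\eta,(I-R_\lambda)\psi(g)\rangle$. Since $(\lambda j/(1+\lambda j))^2\le\lambda j$, its square is at most $\lambda\mathcal E(\psi(g))$. The second formula for $\mathcal E$ gives $\mathcal E(\psi(g))\le\Lambda^2\mathcal E(g)$.

(c) Each bound follows by inspecting the multiplier on component $j$ and using $\|\eta\|\le1$.

(d) For $\lambda'<\lambda$,
$$m_\lambda=\Big(\frac{\lambda'}\lambda I+\Big(1-\frac{\lambda'}\lambda\Big)R_\lambda\Big)m_{\lambda'},$$
and this operator contracts $L_1$. For $f\in\mathcal C$,
$$\|m\|_1\ge\langle m,f\rangle=\langle\eta,R_\lambda f\rangle\ge\langle\eta,f\rangle-2s_\lambda(\mathcal C).\qquad∎$$

## Appendix C: Proof of Lemma 3

Fix $X_0=x$. We first show that
$$\operatorname{Var}\big(T_t\eta(X_\tau)\big)\le\tau/(t+\tau).\tag{7}$$
The coordinates of $(X_\tau,X_{\tau+t})$ are independent pairs. The maximal correlation of independent pairs is the largest of their individual maximal correlations (Witsenhausen, 1975). It therefore suffices to bound the squared maximal correlation of one coordinate by $\tau/(t+\tau)$.

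For a finite alphabet, put $a=e^{-\tau}$ and $b=e^{-t}$. Let $\varphi$ be a function of coordinate $i$, with variance $V$ under $\mu$, and let $u=\varphi(x_i)-\mathbb E_\mu\varphi$. At time $\tau+t$, its variance is $(1-ab)(V+abu^2)$. Its conditional expectation given time $\tau$ has variance $b^2(1-a)(V+au^2)$. The ratio is at most
$$\frac{b(1-a)}{1-ab}=\frac{e^\tau-1}{e^{t+\tau}-1}\le\frac\tau{t+\tau}.$$
For a Gaussian pair, maximal correlation equals ordinary correlation. Its square is $(e^{2\tau}-1)/(e^{2(t+\tau)}-1)$, which satisfies the same bound. This proves (7).

By Minkowski's inequality, the standard deviation of $m_\lambda(X_\tau)$ is at most
$$\int_0^\infty e^{-s}\sqrt{\tau/(\lambda s)}\,ds=\sqrt{\pi\tau/\lambda}.$$
An exponential density of mean $\lambda$ differs from its shift by $\tau$ by at most $2\tau/\lambda$ in $L_1$. Hence $|T_\tau m_\lambda(x)-m_\lambda(x)|\le2\tau/\lambda$. The variance and squared bias sum to at most $\pi\tau/\lambda+4\tau^2/\lambda^2\le8\tau/\lambda$. ∎

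## Appendix D: Proof of Lemma 4

Let $T=T_{1/N}$, and regard $\omega$ as a multiplication operator. Their commutator satisfies
$$|[T,\omega]g(x)|=\big|\mathbb E[(\omega(X_{1/N})-\omega(x))\,g(X_{1/N})\mid X_0=x]\big|\le\gamma\sqrt{T(g^2)(x)}.$$
Thus $\|[T,\omega]\|\le\gamma$ in operator norm. Differentiating $e^{i\xi T}\omega e^{-i\xi T}$ in $\xi$ then gives $\|[e^{i\xi T},\omega]\|\le|\xi|\gamma$.

Split the degrees in $(N,2N]$ into $J$ equal windows. On one of them, say $(r,r+N/J]$, the part of $g$ has norm at most $\|g\|/\sqrt J$.

The interval $[e^{-r/N-1/J},e^{-r/N}]$ has length $\ell\ge e^{-2}/J$. Let $z_0$ be its midpoint. Let $H$ equal $0$ to its left and $1$ to its right, with $H'$ the symmetric triangle of height $2/\ell$ on the interval. Then
$$\|H(T)\|\le1,\qquad\|\Pi_rg-H(T)g\|\le\|g\|/\sqrt J .$$

A symmetric triangle has a nonnegative Fourier transform. So there is a positive measure $\nu$ of mass $2/\ell\le15J$ such that
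$$H(z)=H(z_0)+\int\frac{e^{i\xi(z-z_0)}-1}{i\xi}\,d\nu(\xi).$$
It follows that $\|[H(T),\omega]\|\le15J\gamma$. Therefore
$$\|\omega\,\Pi_rg\|\le\|H(T)(\omega g)\|+15J\gamma\|g\|+\|\omega\|_\infty\|g\|/\sqrt J,$$
and the first term is at most $\|\omega g\|$. ∎
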